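\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\title{Dimension-free optimisation and tracking using forward gradients under a Frobenius bound on the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

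\begin{document}
\maketitle

\begin{abstract}
Forward gradients avoid backpropagation, but their convergence guarantees deteriorate with the number of parameters or, at best, with the trace norm of the Hessian. Both quantities grow with the width of a neural network. We show that from a Gaussian initialisation only the Frobenius norm of the Hessian matters, and this norm stays bounded in wide networks. Let $M$ bound it, let $\sigma$ be the scale of the initialisation and let $\Delta$ bound the expected initial gap. A randomly rounded forward gradient method with weight decay finds an $\eps$-stationary point of any such cost, convex or not, with $\cO\big((M\Delta/\eps^2)^2+(\Delta/\sigma\eps)^2\big)$ directional derivatives, in every dimension. We prove a matching lower bound for all algorithms, and show that no dimension-free bound exists for any Schatten norm of order $p>2$. Under the Polyak-{\L}ojasiewicz condition the method converges linearly, and it tracks time-varying costs over an infinite horizon, again with no dependence on the dimension. The analysis controls the Fisher information of the law of the iterates.
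\end{abstract}

\section{Introduction}
Forward-mode automatic differentiation evaluates a directional derivative in one pass through a model and stores no intermediate results. For a cost $\cL:\R^m\to\R$ and a direction $u\sim\cN(0,I_m)$, it yields the \emph{forward gradient} \citep{baydin2022}
\begin{align}\label{eq:fg}
    g(x,u)=\ip{\nabla\cL(x)}{u}\,u,
\end{align}
whose mean is $\nabla\cL(x)$. Its second moment is $(m+2)\|\nabla\cL(x)\|^2$, so the classical analysis requires about $m$ times as many steps as gradient descent \citep{nesterov2017}.

\citet{mafakheri2022} proposed forward gradients for over-parameterised systems whose costs change too quickly for backpropagation, such as a network fitted to a sliding window of data. They consider $\beta$-smooth costs that satisfy the Polyak-{\L}ojasiewicz (PL) condition with constant $\mu$ and drift by $\eta$ per round. With $\ell$ forward gradients per round, their bound on the asymptotic optimality gap is of order
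\begin{align}\label{eq:old}
    \frac{m\beta}{\mu}\cdot\frac{\eta}{\ell}.
\end{align}
There is a tension here. The PL condition is justified by taking $m$ very large, which is exactly when \eqref{eq:old} says little. We ask which property of an over-parameterised system, if any, removes the factor $m$.

The obstacle is the Laplacian. Noise of variance $h^2$ in each coordinate raises the cost by about $\frac{h^2}{2}\operatorname{tr}\nabla^2\cL$. Existing refinements bound this term pointwise, and so replace $m\beta$ by the trace norm of the Hessian or by a larger quantity. For a network of width $d$ the trace norm is still of order $\sqrt d$. The Frobenius norm is of order one, but it gives no pointwise control of the Laplacian.

We use a second feature of over-parameterised systems: they are started at a random point, where the cost is moderate. If the law of the iterates stays smooth relative to the law of the initialisation, the Laplacian can be integrated by parts. We design a forward gradient method for which the loss of smoothness in each step is governed by the Frobenius norm. Writing $M$ for a bound on that norm, $\sigma$ for the scale of the initialisation and $\Delta$ for the expected initial gap, we prove the following.
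\begin{itemize}
    \item The method finds an $\eps$-stationary point of a nonconvex cost in $\cO(\beta\Delta/\eps^2)$ iterations, as gradient descent does, using $\cO\big((M\Delta/\eps^2)^2+(\Delta/\sigma\eps)^2\big)$ directional derivatives in total (Theorem \ref{thm:stat}).
    \item Both terms are optimal among all randomised algorithms. Under a Schatten-$p$ bound with $p>2$, every algorithm needs a number of queries that grows like $m^{1-2/p}$. The Frobenius norm is therefore the exact threshold for dimension-free optimisation in the Schatten scale (Theorem \ref{thm:lower}).
    \item Under the PL condition the method converges linearly, with $\cO(K)$ directional derivatives for each halving of the gap, where $K=M^2/\mu^2+\Delta/(\mu\sigma^2)$ (Theorem \ref{thm:pl}). For time-varying costs, $K$ times a logarithm replaces $m\beta/\mu$ in \eqref{eq:old} (Theorem \ref{thm:track}).
    \item For smooth networks of fixed depth and large width, $\cO(\eps^{-4})$ directional derivatives give an $\eps$-stationary point, whatever the width and the data (Corollary \ref{cor:net}).
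\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} collects the definitions. Section \ref{sec:main} presents the method and the results, first for fixed and then for time-varying costs. Section \ref{sec:examples} gives examples. Proofs omitted from the text are in the appendices.

\section{Related works}\label{sec:related}
\emph{Over-parameterised systems:} \citet{liu2020,liu2022} showed that wide networks have a Hessian of small spectral norm and satisfy the PL condition in a ball around a Gaussian initialisation. Kernel descriptions of zeroth-order training have been given for linear and linearised models \citep{zhang2026} and for a single step \citep{li2026}. \citet{hoy2026} observe that evolution strategies perform a large random walk in parameter space. Our method also does so, and its analysis does not confine the iterates to a ball.

\emph{Static cost functions:} The forward gradient is the small-radius limit of the Gaussian two-point estimator of \citet{nesterov2017}. \citet{yue2023} and \citet{malladi2023} replaced the dimension by effective dimensions of trace type. The most general bound of this kind that we know of needs only a pointwise bound on the trace norm of the Hessian \citep{tracenorm2026}. \citet{peng2026} give upper and lower bounds under a trace condition, and \citet{song2026} relate the trace to linear stability. These convergence bounds hold from any starting point. On the class studied here the trace norm can be $\sqrt m\,M$, and Theorem \ref{thm:lower} shows that no bound for a deterministic start can be dimension-free.

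\emph{Time-varying cost functions:} The closest work is \citet{mafakheri2022}. Section \ref{sec:tv} keeps their smoothness, PL and drift hypotheses, and adds bounds on the Frobenius norm and on the cost at a random point.

\emph{Borrowed tools:} Our update combines two devices from sampling: the Gaussian-preserving Crank--Nicolson move \citep{cotter2013} and the random sign flip of the Barker proposal \citep{livingstone2022}. Shrinking weights while adding noise is also used to warm-start networks \citep{ash2020}. Interpolation by Gaussian rotation is due to Maurey and Pisier \citep{pisier1986}. The projection property of scores goes back to \citet{stam1959} and \citet{blachman1965}. Hilbert--Schmidt conditions are classical in the study of transformations of Gaussian measures \citep{ramer1974}.

\section{Notation and Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values, so $p=1$ gives the trace norm and $p=2$ the Frobenius norm. For a random vector, $\|X\|_2=(\E\|X\|^2)^{1/2}$. The letter $Z$ denotes a standard Gaussian vector or matrix, and $\cL^*=\inf\cL$. Unless stated otherwise, $C$ and the constants in $\cO(\cdot)$ are universal. We have not optimised them.

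\begin{assumption}[Curvature]\label{as:curv}
The cost $\cL$ is twice continuously differentiable, with $\|\nabla^2\cL(x)\|\le\beta$ and $\|\nabla^2\cL(x)\|_F\le M$ for all $x\in\R^m$, where $0<\beta\le M$.
\end{assumption}
The choice $\beta=M$ is always available, so the Frobenius bound is the only restriction.

\begin{assumption}[Initial gap]\label{as:gap}
For given $\sigma,\Delta>0$, we have $\E\cL(\sigma Z)-\cL^*\le\Delta$.
\end{assumption}
By translation, the Gaussian may be centred at any known point, for instance a pre-trained model.

\begin{definition}
The cost $\cL$ is $\mu$-PL if it attains its minimum and $\|\nabla\cL(x)\|^2\ge2\mu(\cL(x)-\cL^*)$ for all $x$. We take $0<\mu\le\beta$, which is automatic for non-constant costs.
\end{definition}

\begin{definition}
Let $X$ and $S$ be square-integrable random vectors of the same dimension. We call $S$ a \emph{score} of $X$ if, for every compactly supported $C^1$ function $\varphi$,
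\begin{align}\label{eq:score}
    \E\big[X\varphi(X)-\nabla\varphi(X)\big]=\E\big[S\,\varphi(X)\big].
\end{align}
\end{definition}
If $X$ has a regular density $q$ with respect to $\cN(0,I)$, then $\nabla\log q(X)$ is a score, and its second moment is the relative Fisher information.

\begin{lemma}\label{lem:score}
\begin{enumerate}[(a)]
    \item A standard Gaussian vector has score $0$. If $S$ is a score of $X$, then so is $\E[S\mid X]$, and $OS$ is a score of $OX$ for every orthogonal matrix $O$.
    \item Let the pair $(X,Y)$ have score $(S_X,S_Y)$ and let $\cL$ satisfy Assumption \ref{as:curv}. Then $S_X$ is a score of $X$, and
    \begin{align}\label{eq:ibp}
        \E\ip{\nabla\cL(X)}{Y}=\E\ip{\nabla\cL(X)}{S_Y},\qquad
        \|\nabla^2\cL(X)\,Y\|_2\le M+\beta\|S_Y\|_2.
    \end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Gaussian integration by parts, the tower rule and a change of variables.

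For (b), truncation, mollification and dominated convergence extend the $j$-th coordinate of \eqref{eq:score} to every continuous $\varphi$ of at most linear growth whose $j$-th partial derivative is bounded and continuous. Functions of $x$ alone show that $S_X$ is a score of $X$. Taking $\varphi=\partial_j\cL(x)$ in the coordinate $y_j$ and summing over $j$ gives the identity in \eqref{eq:ibp}. Taking $\varphi=(H^2y)_j$ with $H=\nabla^2\cL(x)$ gives
\[
    \|HY\|_2^2=\E\|H\|_F^2+\E\ip{HY}{HS_Y}\le M^2+\beta\|S_Y\|_2\|HY\|_2,
\]
which implies the inequality.
\end{proof}

\subsection{Over-parameterised systems and the Frobenius norm}
Consider a network of depth $D\ge2$ and width $d$ in the tangent kernel scaling,
\begin{align}\label{eq:net}
    z_1=W_1a,\qquad z_l=d^{-1/2}\,W_l\,\phi(z_{l-1})\quad(2\le l\le D),\qquad f(x;a)=z_D.
\end{align}
Here $x=(W_1,\dots,W_D)$, the matrix $W_D$ has one row, and the others have $d$ rows. The input has dimension at most $d$ and $\|a\|\le1$. The activation $\phi$ is $C^2$, with $|\phi(0)|,|\phi'|,|\phi''|\le1$.

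Already for $D=2$ and $\|a\|=1$, the mixed block of $\nabla^2f$ has the $d$ singular values $|\phi'(z_{1,j})|/\sqrt d$. Its trace norm at a Gaussian point is thus of order $\sqrt d$ unless $\phi$ is constant. The Frobenius norm does not grow.

\begin{lemma}\label{lem:net}
Let $\mathcal G=\{x:\|W_l\|<3\sqrt d\text{ for all }l\}$. Then $\Prob(Z\notin\mathcal G)\le De^{-d/2}$. For each input $a$ there is a $C^2$ function $\tilde f(\cdot\,;a)$, equal to $f(\cdot\,;a)$ on $\mathcal G$, for which $\sup\|\nabla\tilde f\|$, $\sup\|\nabla^2\tilde f\|_F$ and $\E|\tilde f(Z;a)|$ are bounded by a constant depending only on $D$.
\end{lemma}

\section{Optimisation using rounded forward gradients}\label{sec:main}
\subsection{The algorithm and its descent lemma}
Let $\cL_0,\cL_1,\dots$ be a deterministic sequence of costs, all equal in the static case. Fix a step-size $\alpha>0$ and deterministic noise levels $h_k\in(0,\sigma/2]$. Start from $x_0\sim\cN(0,\sigma^2I_m)$. With $w=(\alpha/h_k)\nabla\cL_k(x_k)$, iteration $k$ is as follows.
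\begin{enumerate}
    \item Draw $u_0\sim\cN(0,I_m)$ and the batch size $N=1+\mathrm{Poisson}\big(\ip{w}{u_0}^2\big)$.
    \item Independently for $i=1,\dots,N$, draw $u_i\sim\cN(0,I_m)$ and then a sign $s_i\in\{-1,1\}$ with mean $\tanh\big(\ip{w}{u_i}/\sqrt N\big)$.
    \item Set
    \begin{align}\label{eq:alg}
        x_{k+1}=\sqrt{1-h_k^2/\sigma^2}\;x_k-h_kv_k,\qquad v_k=\frac1{\sqrt N}\sum_{i=1}^Ns_iu_i.
    \end{align}
\end{enumerate}
The vector $w$ is never formed. It enters only through $N+1$ directional derivatives. With
\[
    \gamma_k:=\|\nabla\cL_k(x_k)\|_2,
\]
the expected number of these is
\begin{align}\label{eq:calls}
    2+\alpha^2\gamma_k^2/h_k^2.
\end{align}
If $\tanh$ is linearised, the mean of $h_kv_k$ over the signs is $\alpha$ times the average of $N$ forward gradients \eqref{eq:fg}. So \eqref{eq:alg} is a forward gradient step in which each directional derivative is rounded to one bit, combined with weight decay. The decay is matched to the noise, so that fair signs would preserve the law of $x_0$.

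Under Assumption \ref{as:curv} the gradient grows at most linearly, and $\E\|v_k\|^2\le m\,\E N$. By induction all $x_k$ and $v_k$ are square-integrable. Because the rounding is random, the law of $v_k$ depends smoothly on $x_k$. The next lemma quantifies this.

\begin{lemma}\label{lem:step}
Let $\sigma=1$ and let $\cL_k$ satisfy Assumption \ref{as:curv}. If $x_k$ has a score $S$, then $(x_k,v_k)$ has a score $(A,B)$ with
\[
    \|A\|_2^2\le\|S\|_2^2+\frac{5\alpha^2M^2}{h_k^2},\qquad
    \|B\|_2\le\frac{\alpha\gamma_k}{h_k},\qquad
    \E\ip{\nabla\cL_k(x_k)}{B}\ge\frac{\alpha\gamma_k^2}{5h_k}.
\]
\end{lemma}

The first inequality says that Fisher information grows additively. Negative curvature does not amplify it. This leads to a descent lemma in which neither $m$ nor the Laplacian appears.

\begin{lemma}[Descent lemma]\label{lem:descent}
Let every $\cL_k$ satisfy Assumption \ref{as:curv} and let $\alpha\le1/(100\beta)$. Then
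\begin{align}\label{eq:descent}
    \E\cL_k(x_{k+1})\le\E\cL_k(x_k)-\frac{\alpha}{10}\gamma_k^2+12\alpha\nu_k^2,
\end{align}
where
\begin{align}\label{eq:nu}
    \nu_k:=Mh_k^2\Big(5\sum_{j\le k}h_j^{-2}\Big)^{1/2}+\frac{h_k^2}{\sigma^2}\sum_{j<k}\gamma_j.
\end{align}
\end{lemma}
\begin{proof}
The substitution $x\mapsto x/\sigma$ replaces $(\alpha,h_k,\beta,M,\gamma_k,\nu_k)$ by $(\alpha/\sigma^2,h_k/\sigma,\sigma^2\beta,\sigma^2M,\sigma\gamma_k,\sigma\nu_k)$. It preserves the algorithm and the claim, so we take $\sigma=1$.

For $0\le\theta\le\theta_*:=\arcsin h_k$, put
\[
    X_\theta=x_k\cos\theta-v_k\sin\theta,\qquad
    Y_\theta=\frac{dX_\theta}{d\theta}=-x_k\sin\theta-v_k\cos\theta.
\]
Then $X_0=x_k$ and $X_{\theta_*}=x_{k+1}$. The map $(x_k,v_k)\mapsto(X_\theta,Y_\theta)$ is orthogonal. Hence, if $(A,B)$ is the score from Lemma \ref{lem:step}, the pair $(X_\theta,Y_\theta)$ has score
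\begin{align}\label{eq:rot}
    (A\cos\theta-B\sin\theta,\ S_\theta),\qquad S_\theta:=-A\sin\theta-B\cos\theta.
\end{align}

\emph{Size of the score.} Let $p_k=\alpha M(5\sum_{j\le k}h_j^{-2})^{1/2}$, $p_{-1}=0$ and $q_k=\alpha\sum_{j<k}\gamma_j$. We claim that $x_k$ has a score of norm at most $p_{k-1}+q_k$. This is true for $k=0$. If it is true for $k$, Lemma \ref{lem:step} gives
\begin{align}\label{eq:A}
    \|A\|_2\le\big((p_{k-1}+q_k)^2+p_k^2-p_{k-1}^2\big)^{1/2}\le p_k+q_k=\alpha\nu_k/h_k^2.
\end{align}
By \eqref{eq:rot}, $x_{k+1}$ then has a score of norm at most $\|A\|_2+h_k\|B\|_2\le p_k+q_{k+1}$. So the claim and \eqref{eq:A} hold for all $k$.

\emph{Descent along the arc.} We drop the index $k$ from $\cL$, $h$, $\gamma$ and $\nu$. Since $h\le1/2$, we have $h\le\theta_*\le1.05h$ and $\cos\theta\ge\sqrt3/2$. Also $Mh\le\nu/2$ by \eqref{eq:nu}, and
\[
    \|S_\theta\|_2\le h\|A\|_2+\|B\|_2\le\frac\alpha h(\nu+\gamma).
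\]
The derivative of $\nabla\cL(X_\theta)$ is $\nabla^2\cL(X_\theta)Y_\theta$, so the inequality in \eqref{eq:ibp} yields
\[
    \|\nabla\cL(X_\theta)-\nabla\cL(x_k)\|_2\le1.05\big(Mh+\alpha\beta(\nu+\gamma)\big)\le1.05\Big(\frac\nu2+\frac{\nu+\gamma}{100}\Big).
\]
Now use the identity in \eqref{eq:ibp}, followed by Lemma \ref{lem:step} and \eqref{eq:A}:
\begin{align*}
    \frac{d}{d\theta}\E\cL(X_\theta)
    &=\E\ip{\nabla\cL(x_k)}{S_\theta}+\E\ip{\nabla\cL(X_\theta)-\nabla\cL(x_k)}{S_\theta}\\
    &\le\frac\alpha h\Big[\nu\gamma-\frac{\sqrt3}{10}\gamma^2+1.05\Big(\frac\nu2+\frac{\nu+\gamma}{100}\Big)(\nu+\gamma)\Big]\\
    &\le\frac\alpha h\big[-0.16\gamma^2+1.55\nu\gamma+0.54\nu^2\big]
    \le\frac\alpha h\Big[-\frac{\gamma^2}{10}+11\nu^2\Big].
\end{align*}
Integrating over $[0,\theta_*]$ gives \eqref{eq:descent}.
\end{proof}

\subsection{Fixed cost functions}
Our main result needs neither convexity nor the PL condition.

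\begin{theorem}\label{thm:stat}
Let $\cL$ satisfy Assumptions \ref{as:curv} and \ref{as:gap}, and let $\eps>0$. Put $\tau=40\Delta/\eps^2$ and run \eqref{eq:alg} for $T=\lceil100\beta\tau\rceil$ iterations with
\[
    \alpha=\frac\tau T,\qquad h_k^2=h^2:=\frac1T\min\Big\{\frac{\sigma^2}{25},\ \frac{\eps^2}{4800M^2}\Big\}.
\]
Let $\hat x$ be drawn uniformly from $x_0,\dots,x_{T-1}$. Then $\E\|\nabla\cL(\hat x)\|^2\le\eps^2$, and the expected number of directional derivatives is at most
\begin{align}\label{eq:rate}
    C\bigg[1+\Big(\frac{M\Delta}{\eps^2}\Big)^2+\Big(\frac{\Delta}{\sigma\eps}\Big)^2\bigg].
\end{align}
\end{theorem}
\begin{proof}
Let $G=T^{-1}\sum_{k<T}\gamma_k^2=\E\|\nabla\cL(\hat x)\|^2$. By Cauchy--Schwarz, $\sum_{j<T}\gamma_j\le T\sqrt G$. Hence for $k<T$,
\[
    \nu_k^2\le10M^2h^2T+2(h^2T/\sigma^2)^2G\le\frac{\eps^2}{480}+\frac{2G}{625}.
\]
Summing \eqref{eq:descent} and dividing by $\alpha T=\tau$ gives
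\[
    \frac G{10}\le\frac\Delta\tau+\frac{\eps^2}{40}+\frac{24G}{625}\le\frac{\eps^2}{20}+\frac G{20},
\]
so $G\le\eps^2$. By \eqref{eq:calls}, the expected number of directional derivatives is $2T+\tau^2G/(h^2T)$. Since $\beta\le M$, this is bounded by \eqref{eq:rate}.
\end{proof}

For the lower bound we allow any randomised adaptive algorithm. A query is an arbitrary pair $(x,u)$, and it is answered by the exact values of $\cL(x)$ and $\ip{\nabla\cL(x)}{u}$. Consider the $C^2$ costs on $\R^m$ that satisfy Assumption \ref{as:gap} and $\sup_x\|\nabla^2\cL(x)\|_{S_p}\le M$. Let $Q_p$ be the least number of queries with which some algorithm, on each such cost, outputs a point with $\|\nabla\cL(\hat x)\|\le\eps$ with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
For each $p\in[2,\infty)$ there are constants $c_p,C_p>0$ such that the following hold whenever $M\Delta/\eps^2\ge C_p$.
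\begin{enumerate}[(a)]
    \item For all $m\ge C_p$ and $\sigma>0$,
    \[
        Q_p\ge c_p\min\Big\{m,\ m^{1-2/p}\Big(\frac{M\Delta}{\eps^2}\Big)^2\Big\}.
    \]
    \item For $p=2$ and all $m$ that are large enough in terms of $M,\Delta,\sigma,\eps$,
    \[
        Q_2=\Theta\bigg(\Big(\frac{M\Delta}{\eps^2}\Big)^2+\Big(\frac{\Delta}{\sigma\eps}\Big)^2\bigg).
    \]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\|H\|_F\le m^{1/2-1/p}\|H\|_{S_p}$, Theorem \ref{thm:stat} also matches (a) for every $p>2$ as $m\to\infty$. The second term in (b) diverges as $\sigma\to0$. Measuring the gap at a random point is therefore essential.
\end{remark}

For PL costs we let the noise decrease with the gap. Put
\begin{align}\label{eq:K}
    K=\frac{M^2}{\mu^2}+\frac{\Delta}{\mu\sigma^2},\qquad \rho=\frac{\alpha\mu}{20},
\end{align}
and, for parameters $\eta\ge0$ and $\Lambda\ge1$, use the schedule
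\begin{align}\label{eq:schedule}
    r_k=\max\Big\{\Delta e^{-\rho k},\ \frac\eta\rho\Big\},\qquad h_k^2=\frac{10^{-4}\rho\,r_k}{\mu K\Lambda}.
\end{align}

\begin{theorem}\label{thm:pl}
Let $\cL$ be $\mu$-PL and satisfy Assumptions \ref{as:curv} and \ref{as:gap}. Run \eqref{eq:alg} with $\alpha=1/(100\beta)$ and the schedule \eqref{eq:schedule} for $\eta=0$, $\Lambda=1$. Then for all $k$,
\[
    \E\cL(x_k)-\cL^*\le\Delta\exp\Big(-\frac{\mu k}{2000\beta}\Big).
\]
For $0<\eps\le\Delta/2$, an expected gap of $\eps$ is reached with $\cO(K\log(\Delta/\eps))$ directional derivatives in expectation.
\end{theorem}

\subsection{Time varying optimisation}\label{sec:tv}
Now the cost changes in every round $t=0,1,\dots$, and only the current cost can be queried.

\begin{assumption}[Drift]\label{as:drift}
Every $\cL_t$ is $\mu$-PL and satisfies Assumptions \ref{as:curv} and \ref{as:gap}, with constants independent of $t$. For all $x$ and $t$,
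\[
    \cL_{t+1}(x)-\cL_{t+1}^*\le\cL_t(x)-\cL_t^*+\eta.
\]
\end{assumption}

At a constant noise level the bound \eqref{eq:nu} grows with time. We therefore use overlapping runs. A new run of \eqref{eq:alg} is started from a fresh Gaussian point every $P$ rounds. It makes one iteration per round and is discarded after $2P$ rounds. At the beginning of round $t\ge P$, the solver reports the iterate $\bar x_t$ of the older of the two active runs.

\begin{theorem}\label{thm:track}
Let Assumption \ref{as:drift} hold, let $\alpha\le1/(100\beta)$, and suppose $0<\eta\le\rho\Delta$. Use the schedule \eqref{eq:schedule} with $\Lambda=1+\log(\rho\Delta/\eta)$, and take $P=\lceil\Lambda/\rho\rceil$. Then for every $t\ge P$,
\begin{align}\label{eq:track}
    \E\cL_t(\bar x_t)-\cL_t^*\le\frac{20\eta}{\alpha\mu},\qquad
    \E\operatorname{dist}(\bar x_t,\mathcal X_t^*)^2\le\frac{40\eta}{\alpha\mu^2},
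\end{align}
where $\mathcal X_t^*$ is the set of minimisers of $\cL_t$. The expected number of directional derivatives per round, averaged over the $P$ rounds between two restarts, is at most $\ell:=4+C\alpha\mu K\Lambda$.
\end{theorem}

\begin{remark}
For $\ell\ge5$ the gap in \eqref{eq:track} is $\cO(K\Lambda\,\eta/\ell)$, to be compared with \eqref{eq:old}. At the largest step-size it is $\cO(\eta\beta/\mu)$, the usual guarantee for one exact gradient step per round. If $\eta>\rho\Delta$, a fresh Gaussian point already satisfies \eqref{eq:track}.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}
\emph{One equation in many unknowns.} Let $\zeta$ be a fixed nonzero smooth function of compact support with $|\zeta'|\le1/2$, and let
\[
    \cL(x)=\tfrac12F(x)^2,\qquad F(x)=x_1+\zeta(x_1)\sin\Big(m^{-1/2}\sum_{i\ge2}\sin x_i\Big),
\]
where the subscripts denote coordinates. Since $\partial_1F\ge1/2$, the cost is $\frac14$-PL on $\R^m$. The function $F$ is bounded wherever $\nabla^2F\ne0$, so $M=\cO(1)$, and $\Delta=\cO(1)$ for $\sigma=1$. The supremum of the trace norm of $\nabla^2\cL$ is of order $\sqrt m$. The number of directional derivatives needed to halve the gap is thus bounded by $\cO(m)$ in the classical analysis, by $\cO(\sqrt m)$ through the trace norm, and by $\cO(1)$ in Theorem \ref{thm:pl}.

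\emph{Deep networks.} For the network \eqref{eq:net} and any window of samples $(a_i,b_i)$, let
\[
    \cL(x)=\frac1n\sum_{i=1}^n\psi\big(f(x;a_i),b_i\big).
\]
We require $\psi\ge0$ to be $C^2$ in its first argument, with $\psi(0,b_i),|\psi'|,|\psi''|\le1$. The logistic and pseudo-Huber losses with $|b_i|\le1$ are examples.

\begin{corollary}\label{cor:net}
There is a constant $C_D$, depending only on the depth, with the following property. Let $0<\eps\le1$ and $d\ge C_D\eps^{-4}$. Then \eqref{eq:alg}, with $\sigma=1$ and parameters depending only on $D$ and $\eps$, has probability at least $3/4$ of returning a point with $\|\nabla\cL(\hat x)\|\le\eps$ after at most $C_D\eps^{-4}$ directional derivatives.
\end{corollary}
\begin{proof}
Define $\tilde\cL$ by replacing $f$ with the function $\tilde f$ of Lemma \ref{lem:net}. It satisfies Assumptions \ref{as:curv} and \ref{as:gap} with constants depending only on $D$. Apply Theorem \ref{thm:stat} to $\tilde\cL$ with accuracy $\eps/4$. Let $q$ be $16$ times the resulting bound \eqref{eq:rate}, rounded up. By Markov's inequality, with probability at least $7/8$ the run uses at most $q$ directional derivatives and $\|\nabla\tilde\cL(\hat x)\|\le\eps$.

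Draw all the Gaussian directions in advance. Each fixed list of batch sizes and signs determines, through \eqref{eq:alg}, a point with law exactly $\cN(0,I_m)$. The number of lists with at most $q$ signs is at most $1+\sum_{j=1}^q2^{j-1}2^j\le4^q$. So all these points lie in $\mathcal G$, except with probability $4^qDe^{-d/2}$, which is at most $1/8$ if $C_D$ is large. When both events occur, every iterate lies in the open set $\mathcal G$, and the runs on $\cL$ and $\tilde\cL$ coincide.
\end{proof}

\section{Conclusion}
From a Gaussian start, the number of directional derivatives needed to find a stationary point is governed by the Frobenius norm of the Hessian. We determined this number up to constants in high dimension, and showed that no weaker Schatten bound removes the dimension. The same argument gives dimension-free linear convergence and tracking under the PL condition.

The results concern the rounded iteration with weight decay, and we make no claim about the unmodified forward gradient method. Theorems \ref{thm:pl} and \ref{thm:track} assume the PL condition globally and count queries in expectation. We have not shown that their rates are optimal, nor that restarts are necessary for tracking.

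\appendix

\section{Proof of Lemma \ref{lem:net}}
A standard Gaussian matrix with at most $d$ rows and $d$ columns satisfies $\E\|Z\|\le2\sqrt d$ and $\Prob(\|Z\|\ge2\sqrt d+t)\le e^{-t^2/2}$ \citep{davidson2001}. This gives the first claim. In the rest of the proof $C$ may depend on $D$.

Suppose that $\|W_l\|\le6\sqrt d$ for all $l$, and let $J_l$ be the Jacobian of $z_l$ with respect to $x$. We have $\|z_1\|\le6\sqrt d$, $\|J_1\|\le1$ and
\[
    \|\phi(z_{l-1})\|\le\sqrt d+\|z_{l-1}\|,\qquad
    \|z_l\|\le6\|\phi(z_{l-1})\|,\qquad
    \|J_l\|\le d^{-1/2}\|\phi(z_{l-1})\|+6\|J_{l-1}\|.
\]
Hence $\|z_l\|\le C\sqrt d$ and $\|J_l\|\le C$.

For a vector $c$, let $H_l[c]=\sum_jc_j\nabla^2z_{l,j}$. Then $H_1[c]=0$. For $l\ge2$, put $c'=d^{-1/2}W_l^Tc$, so that $\|c'\|\le6\|c\|$. With $\phi'$ and $\phi''$ evaluated at $z_{l-1}$, and $\odot$ the entrywise product, the chain rule gives
\[
    H_l[c]=H_{l-1}[c'\odot\phi']+J_{l-1}^T\diag(c'\odot\phi'')J_{l-1}+E+E^T,
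\]
where $E$ is the matrix of the bilinear form $(\dot W_l,\dot x)\mapsto d^{-1/2}c^T\dot W_l\diag(\phi')J_{l-1}\dot x$. The second term has Frobenius norm at most $\|J_{l-1}\|^2\|c'\|$. Since $J_{l-1}$ has $d$ rows,
\[
    \|E\|_F=d^{-1/2}\|c\|\,\|\diag(\phi')J_{l-1}\|_F\le\|c\|\,\|J_{l-1}\|.
\]
By induction $\|H_l[c]\|_F\le C\|c\|$. Taking $l=D$, we obtain
\begin{align}\label{eq:local}
    |f|\le C\sqrt d,\qquad\|\nabla f\|\le C,\qquad\|\nabla^2f\|_F\le C.
\end{align}

It remains to cut off smoothly. For a matrix $W$ let $\Psi(W)=\E\|W+Z\|$. This function is smooth and even, and $\|W\|\le\Psi(W)\le\|W\|+2\sqrt d$. Regard matrices as vectors, and let $g$ be the almost everywhere defined gradient of the spectral norm, which has length at most one. Then $\nabla\Psi=\E g(W+Z)$ and $\nabla^2\Psi=\E[g(W+Z)Z^T]$. So $\|\nabla\Psi\|\le1$, and Bessel's inequality applied to each row gives $\|\nabla^2\Psi\|_F\le1$.

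Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,5]$ and to $0$ on $[6,\infty)$. Set
\[
    \chi(x)=\prod_l\zeta\big(\Psi(W_l)/\sqrt d\big),\qquad\tilde f=\chi f.
\]
Then $\chi=1$ on $\mathcal G$, the bounds \eqref{eq:local} hold on the support of $\chi$, and $\|\nabla\chi\|,\|\nabla^2\chi\|_F\le C/\sqrt d$. The product rule gives $\|\nabla\tilde f\|,\|\nabla^2\tilde f\|_F\le C$ everywhere. Finally $\tilde f$ is odd in $W_D$, so $\E\tilde f(Z;a)=0$. The Gaussian Poincar\'e inequality then gives $\E\tilde f(Z;a)^2\le\E\|\nabla\tilde f(Z;a)\|^2\le C$. \qed

\section{Proof of Lemma \ref{lem:step}}
We drop the index $k$ and write $H=\nabla^2\cL(x)$. By Lemma \ref{lem:score}(a) we may assume that $S$ is a function of $x$. Put
\[
    z_i=s_iu_i,\qquad y_0=\ip{w}{u_0},\qquad y_i=\ip{w}{z_i}/\sqrt N\quad(1\le i\le N).
\]
Given $(x,u_0,N)$, the vectors $z_i$ are independent. Summing over the two values of $s_i$ shows that each has density $1+\tanh y_i$ with respect to $\cN(0,I_m)$. We use the identities
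\[
    \frac{d}{dy}\log(1+\tanh y)=1-\tanh y,\qquad(1-\tanh y)(1+\tanh y)=\sech^2y.
\]
Below, $\E_Z$ is the expectation over $Z$ with $(x,u_0,N)$ fixed, and $y=\ip{w}{Z}/\sqrt N$. Let $\varphi(x,v)$ be a compactly supported $C^1$ function.

\emph{The component $B$.} Gaussian integration by parts in $z_i$ gives
\[
    \E\big[z_i\varphi-N^{-1/2}\nabla_v\varphi\mid x,u_0,N\big]=\E\big[N^{-1/2}(1-\tanh y_i)\,w\,\varphi\mid x,u_0,N\big].
\]
Multiply by $N^{-1/2}$ and sum over $i$. This gives $\E[v\varphi-\nabla_v\varphi]=\E[B\varphi]$, where
\[
    B=\frac wN\sum_{i=1}^N(1-\tanh y_i).
\]
Given $(x,u_0,N)$, the variable $1-\tanh y_i$ has mean $\E_Z\sech^2y$. Its second moment is $\E_Z[(1-\tanh y)\sech^2y]=\E_Z\sech^2y\le1$, because the odd part vanishes. Hence $\|B\|_2\le\|w\|_2=\alpha\gamma/h$.

For the lower bound, fix $x$ with $w\ne0$ and put $\xi=y_0/\|w\|\sim\cN(0,1)$. Since $\sech^2y\ge e^{-y^2}$, we have $\E_Z\sech^2y\ge(1+2\|w\|^2/N)^{-1/2}$. The Poisson law gives $\E[1/N\mid x,u_0]\le1/y_0^2$. By Jensen's inequality,
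\[
    \E\big[\E_Z\sech^2y\mid x\big]\ge\E\,(1+2/\xi^2)^{-1/2}\ge\tfrac13\,\Prob(|\xi|\ge\tfrac12)\ge\tfrac15.
\]
Therefore $\E\ip{\nabla\cL(x)}{B}\ge\alpha\gamma^2/(5h)$.

\emph{The component $A$.} Let $\Phi(x)=\E[\varphi(x,v)\mid x]$. Given $x$, the tuple $(u_0,N,z_1,\dots,z_N)$ has density
\[
    e^{-y_0^2}\frac{y_0^{2(N-1)}}{(N-1)!}\prod_{i=1}^N(1+\tanh y_i)
\]
with respect to Gaussian and counting measures that do not depend on $x$. This density is $C^1$ in $x$. Its gradient is the density multiplied by
\[
    R=\frac\alpha h\,H\bigg[\frac{2(N-1-y_0^2)}{y_0}\,u_0+\frac1{\sqrt N}\sum_{i=1}^N(1-\tanh y_i)z_i\bigg],
\]
where the first term is read as zero if $y_0=0$.

Given $(x,u_0)$, the coefficient of $u_0$ has mean zero and variance at most $4$. Given $(x,u_0,N)$, the vectors $(1-\tanh y_i)Hz_i$ are independent. They have mean $\E_Z[HZ\sech^2y]=0$ and second moment $\E_Z[\|HZ\|^2\sech^2y]\le M^2$, again because odd parts vanish. Since $\E[\|Hu_0\|^2\mid x]\le M^2$, it follows that
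\begin{align}\label{eq:R}
    \E[R\mid x]=0,\qquad\E[\|R\|^2\mid x]\le5\alpha^2M^2/h^2.
\end{align}

Each term of the series over $N$ that defines $\Phi$ can be differentiated under the integral sign. The differentiated series converges locally uniformly, by Cauchy--Schwarz, \eqref{eq:R} and $\Prob(N>n\mid x)\le(1+\|w\|^2)/n$. So $\Phi$ is a compactly supported $C^1$ function, with $\nabla\Phi=\E[\nabla_x\varphi+R\varphi\mid x]$. Applying \eqref{eq:score} to $\Phi$ gives
\[
    \E[x\varphi-\nabla_x\varphi]=\E[x\Phi-\nabla\Phi]+\E[R\varphi]=\E[(S+R)\varphi].
\]
Thus $(A,B)$ is a score of $(x,v)$, with $A=S+R$. By \eqref{eq:R}, $\|A\|_2^2=\|S\|_2^2+\|R\|_2^2\le\|S\|_2^2+5\alpha^2M^2/h^2$. \qed

\section{Proof of Theorem \ref{thm:lower}}
The upper bound in (b) follows from Theorem \ref{thm:stat} and Markov's inequality: use accuracy $\eps/4$ and stop after $16$ times the bound \eqref{eq:rate}.

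For the lower bounds, the cost depends on a standard Gaussian vector $\xi$, in such a way that each query can be answered from two linear measurements of $\xi$. Consider an algorithm with $Q\le m/4$ queries, and condition on its random seed. Orthonormalise its measurements as they are made. The answers are then independent standard normal variables. Given the answers, the projection of $\xi$ on the unmeasured subspace is standard Gaussian in that subspace. Hence any unit vector $e$ chosen by the algorithm satisfies $\E\ip{\xi}{e}^2\le2Q+1$, and
\begin{align}\label{eq:meas}
    \Prob\big(|\ip{\xi}{e}|>R\big)\le\tfrac1{16},\qquad R:=4\sqrt{2Q+1}.
\end{align}
In each construction we show that, with probability at least $13/16$, the cost is admissible and $\|\nabla\cL(\hat x)\|>\eps$. By averaging, the algorithm then fails with probability more than $1/2$ on some admissible cost.

Fix a smooth, odd, nondecreasing function $\omega$ with $\omega(t)=t$ on $[-1,1]$, $|\omega|\le2$ and $|\omega'|,|\omega''|\le1$.

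\emph{Part (a).} Take $\xi\in\R^{2m}$ and set
\[
    F(x)=\frac1{\sqrt m}\sum_{i=1}^m(\xi_i\cos x_i+\xi_{m+i}\sin x_i),\qquad
    \cL(x)=\frac\Delta4\,\omega\Big(\frac{F(bx)}R\Big),\qquad b=\frac{16R\eps}\Delta.
\]
The oscillation of $\cL$ is at most $\Delta$, so Assumption \ref{as:gap} holds for every $\sigma$.

By Markov's inequality there is a constant $A_p$ such that $m^{-1}\sum_i(\xi_i^2+\xi_{m+i}^2)^{p/2}\le A_p^p$ with probability at least $15/16$. On this event $\|\nabla F\|\le A_p$ and $\|\nabla^2F\|_{S_p}\le A_pm^{1/p-1/2}$ everywhere, so
\[
    \|\nabla^2\cL\|_{S_p}\le\frac{64\eps^2}{\Delta}\big(A_pR\,m^{1/p-1/2}+A_p^2\big).
\]
For suitable $c_p$ and $C_p$, this is at most $M$ whenever $M\Delta/\eps^2\ge C_p$ and $Q\le c_pm^{1-2/p}(M\Delta/\eps^2)^2$.

The value $F(b\hat x)$ is the inner product of $\xi$ with a unit vector. By \eqref{eq:meas}, $|F(b\hat x)|\le R$ with probability at least $15/16$. Next, $\sqrt m\,\|\nabla F(b\hat x)\|$ is the length of the projection of $\xi$ on an $m$-dimensional subspace determined by $\hat x$. This subspace meets the unmeasured subspace in dimension at least $m-2Q\ge m/2$. For $m\ge256$, Chebyshev's inequality for the chi-squared law gives $\|\nabla F(b\hat x)\|\ge1/2$ with probability at least $15/16$. When all three events occur, $\cL$ is admissible and $\|\nabla\cL(\hat x)\|\ge\Delta b/(8R)=2\eps$.

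\emph{Part (b).} The first term comes from (a). For the second we may assume $\Delta/(\sigma\eps)\ge64$, since otherwise it is bounded by a multiple of the first. Let $Q$ be the largest integer for which $R\le\Delta/(8\sigma\eps)$. It is of order $(\Delta/\sigma\eps)^2$. Let $\omega_+$ equal $\omega$ on $(-\infty,0]$ and the identity on $[0,\infty)$. Take $\xi\in\R^m$ and set
\[
    F(x)=\frac{4\eps}{\sqrt m}\ip{\xi}{x}+\frac{\Delta\|x\|^2}{4\sigma^2m},\qquad
    \cL=\frac\Delta4\,\omega_+\Big(\frac{4F}\Delta\Big).
\]
A direct calculation gives
\begin{align}\label{eq:quad}
    \|\nabla F\|^2=\frac{16\eps^2\|\xi\|^2}m+\frac{\Delta F}{\sigma^2m}.
\end{align}

For large $m$, the event $\frac12\le\|\xi\|/\sqrt m\le2$ has probability at least $15/16$. Suppose that it occurs. We have $-\Delta/2\le\cL\le\max\{F,0\}$ and $\E\max\{F(\sigma Z),0\}\le8\sigma\eps+\Delta/4\le\Delta/2$, so Assumption \ref{as:gap} holds. Since $\omega_+''$ vanishes on $[0,\infty)$, \eqref{eq:quad} gives
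\[
    \|\nabla^2\cL\|_F\le\frac{\Delta}{2\sigma^2\sqrt m}+\frac{256\eps^2}\Delta\le M,
\]
provided $M\Delta/\eps^2\ge512$ and $m$ is large.

By \eqref{eq:meas}, $|\ip{\xi}{\hat x}|\le R\|\hat x\|$ with probability at least $15/16$. Minimising over $\|\hat x\|$ then gives $F(\hat x)\ge-16\sigma^2\eps^2R^2/\Delta\ge-\Delta/4$. Thus $\nabla\cL(\hat x)=\nabla F(\hat x)$, and \eqref{eq:quad} gives
\[
    \|\nabla\cL(\hat x)\|^2\ge4\eps^2-\frac{\Delta^2}{4\sigma^2m}>\eps^2
\]
for large $m$. \qed

\section{Proofs of Theorems \ref{thm:pl} and \ref{thm:track}}
Both theorems follow from one estimate for a single run.

\begin{lemma}\label{lem:run}
Let Assumption \ref{as:drift} hold with $0\le\eta\le\rho\Delta$, and let $\alpha\le1/(100\beta)$. Run \eqref{eq:alg} for $T$ iterations with the schedule \eqref{eq:schedule}, where either $\eta=0$ or $T\le4\Lambda/\rho$. Then $e_k:=\E\cL_k(x_k)-\cL_k^*\le r_k$ for all $k\le T$. The expected number of directional derivatives is at most $2T+CK\Lambda(1+\rho T)$.
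\end{lemma}
\begin{proof}
We have $\rho\le1/2000$, $r_0=\Delta$ and $e^{-\rho}r_k\le r_{k+1}\le r_k$. Also $h_k^2\le10^{-4}\rho\sigma^2$ by \eqref{eq:K}, so Lemma \ref{lem:descent} applies. Divide the iterations into blocks of length $J=\lceil1/\rho\rceil\le2/\rho$. For $k<T$,
\begin{align}\label{eq:sums}
    \sum_{j\le k}\frac{r_k}{r_j}\le\frac{4\Lambda}\rho,\qquad
    \sum_{i\ge0:\,iJ\le k}\sqrt{r_{iJ}}\le5\Lambda\sqrt\Delta.
\end{align}
For $\eta=0$ these are geometric sums. Otherwise it suffices to count the terms.

We prove by induction that $e_k\le r_k$ for $k\le T$ and $12\alpha\nu_k^2\le\rho r_k$ for $k<T$. Note that $e_0\le\Delta=r_0$. Suppose that both bounds hold for all $j<k$. By \eqref{eq:descent}, the drift bound and $\eta\le\rho r_j$,
\begin{align}\label{eq:rec}
    e_{j+1}\le e_j-\frac\alpha{10}\gamma_j^2+2\rho r_j\qquad(j<k).
\end{align}
The PL condition gives $\alpha\gamma_j^2/10\ge4\rho e_j$. So for $k\ge1$ we get $e_k\le(1-2\rho)r_{k-1}\le r_k$.

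To bound $\nu_k$, sum \eqref{eq:rec} over the indices $j<k$ in the block that starts at $iJ$. Since the gaps are non-negative,
\begin{align}\label{eq:block}
    \sum_j\gamma_j^2\le\frac{10}\alpha(1+2\rho J)\,r_{iJ}\le\frac{50\,r_{iJ}}\alpha=\frac{5\mu\,r_{iJ}}{2\rho}.
\end{align}
By Cauchy--Schwarz, the sum of the $\gamma_j$ over the same indices is at most $\sqrt{5\mu r_{iJ}}/\rho$. Insert this and \eqref{eq:sums} into \eqref{eq:nu}:
\[
    \nu_k\le Mh_k\sqrt{\frac{20\Lambda}\rho}+\frac{h_k^2}{\sigma^2}\cdot\frac{5\Lambda\sqrt{5\mu\Delta}}\rho
    \le\big(\sqrt{20}\cdot10^{-2}+5\sqrt5\cdot10^{-4}\big)\sqrt{\mu r_k}\le\sqrt{\frac{\mu r_k}{240}}.
\]
The second step uses $K\ge M^2/\mu^2$, $K\ge\Delta/(\mu\sigma^2)$ and $r_k\le\Delta$. Thus $12\alpha\nu_k^2\le\rho r_k$, which completes the induction.

Within a block $r_j\ge e^{-2}r_{iJ}$. So \eqref{eq:block} and $\alpha\mu=20\rho$ give $\sum_j\alpha^2\gamma_j^2/h_j^2\le CK\Lambda$ for each block. There are at most $1+\rho T$ blocks, and \eqref{eq:calls} gives the count.
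\end{proof}

\emph{Proof of Theorem \ref{thm:pl}.} Apply Lemma \ref{lem:run} with $\eta=0$, $\Lambda=1$ and $\rho=\mu/(2000\beta)$. For the count, take $T=\lceil\rho^{-1}\log(\Delta/\eps)\rceil$ and note that $1\le\beta/\mu\le M/\mu\le K$. \qed

\medskip
\emph{Proof of Theorem \ref{thm:track}.} Each run has length $T=2P\le4\Lambda/\rho$, so Lemma \ref{lem:run} applies to it. The reported iterate has index $k\ge P$ in its run, and there $r_k=\eta/\rho=20\eta/(\alpha\mu)$. This is the first bound in \eqref{eq:track}. The second follows because a smooth $\mu$-PL cost satisfies $\cL(x)-\cL^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ \citep{karimi2016}.

Between two restarts at most two runs are active. The constant term in \eqref{eq:calls} contributes at most $4P$ directional derivatives. By the last step of the proof of Lemma \ref{lem:run}, the other term contributes at most $2CK\Lambda(1+2\rho P)$. Divide by $P$ and use $\rho P\ge1$. \qed

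\end{document}
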